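# A SHORT PROOF OF THE CONTINGENT CONE FORMULA AND THE MULTIPLIER RULE UNDER MIXED FRÉCHET AND DIRECTIONAL DIFFERENTIABILITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the Novo–Jiménez formulas for the contingent and normal cones to a feasible set in $\mathbb R^n$ under a Mangasarian–Fromovitz condition, and of the resulting multiplier rule for weak Pareto minima. The equality constraints are continuous near the point and Fréchet differentiable at it, with independent gradients. The active inequality constraints have convex directional derivatives and are either Hadamard differentiable at the point, or continuous and Dini-quasiconvex near it. The objectives have convex Hadamard derivatives. One arc, built from the equality constraints alone, handles both kinds of inequalities, and one nearest point argument gives both the normal cone and the multipliers.

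Key words: contingent cone, quasiconvexity, optimality conditions.

MSC: 90C29

**RESUMEN**

Damos una demostración breve de las fórmulas de Novo y Jiménez para los conos contingente y normal bajo una condición de Mangasarian–Fromovitz, y de su regla de multiplicadores para mínimos débiles de Pareto en $\mathbb R^n$. Las igualdades son continuas cerca del punto y Fréchet diferenciables en él, con gradientes independientes. Las desigualdades activas tienen derivada direccional convexa y son Hadamard diferenciables en el punto, o continuas y Dini-cuasiconvexas cerca de él. Los objetivos tienen derivada de Hadamard convexa.

## 1. INTRODUCTION

A multiplier rule rests on showing that the directions allowed by the linearized constraints can be followed inside the feasible set. Without continuous differentiability, the classical implicit function theorem is not available for this purpose. Halkin (1974) used Brouwer's theorem to treat functions that are continuous near the point and differentiable only at it. Michel (1989) applied Brouwer's theorem directly, and Blot (2016) and Yilmaz (2020) weakened the hypotheses further. These rules concern scalar problems with linear derivatives.

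Novo and Jiménez (2004) consider several objectives, sublinear derivatives and quasiconvex constraints; see also Jiménez and Novo (2002b) and Giorgi, Jiménez and Novo (2004) for related work. They compute the contingent cone by two different methods:

1. For Hadamard differentiable inequalities (their Theorem 3.6), they use a solvability theorem of Hestenes (1981) and a chain rule.

2. For quasiconvex and Fréchet differentiable inequalities (their Theorem 3.7), the chain rule is not at hand. They split the constraints into two groups, convert the constraint qualification into a dual one, and apply an intersection theorem of Di (1996) as well as the first result.

Their normal cone formulas and multiplier rule (Theorem 3.10) also require a sum rule for normal cones, a closedness criterion for generated cones and a theorem of the alternative (see Jiménez and Novo 2002a).

Our simplification is that the second method is unnecessary. If a continuous quasiconvex constraint is negative at one point of a ray, it is negative on a ball around that point, and hence nonpositive on all the segments joining that ball to the origin of the ray. Every arc tangent to the ray starts inside this region. So the arc that solves the equations automatically satisfies the inequalities. Moreover, the normal cone formula is just the multiplier computation for a linear objective.

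The individual devices are classical. The fixed point step is Halkin's idea, applied to a single direction. Proposition 2.4 is the part of Giorgi and Komlósi (1992, Theorem 3.2) that we need, and Proposition 2.5 is the usual nearest point proof of a Gordan-type alternative. All three are proved here in full. We quote only Brouwer's theorem and elementary facts on convexity.

Section 2 fixes the notation and proves the two propositions. Section 3 contains the cone formulas (Theorem 3.2), which include Theorems 3.5, 3.6 and 3.7 of Novo and Jiménez, and the multiplier rule (Theorem 3.4), which includes their Theorem 3.10. As by-products, the two kinds of inequalities may be mixed freely, and the attainable cone is also identified in the quasiconvex case.

## 2. NOTATIONS AND PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, and cl, co and cone for closure, convex hull and generated cone. Cones contain $0$ when formed by the operation cone, and empty sums are $\{0\}$. For $f:\mathbb R^n\to\mathbb R^p$ and $S\subset\mathbb R^n$, consider the problem

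$$\text{(MP)}\qquad \operatorname{Min}\{f(x):x\in S\}.$$

A point $x_0\in S$ is a *local weak Pareto minimum* if no $x\in S$ near $x_0$ satisfies $f_i(x)<f_i(x_0)$ for all $i$.

**Definition 2.1.** Let $x_0\in S$.

(a) The contingent cone $T(S,x_0)$ consists of the $v$ for which there are $t_k\to0^+$ and $v_k\to v$ with $x_0+t_kv_k\in S$.

(b) The attainable cone $A(S,x_0)$ consists of the $v$ for which there is a function $u(t)\to v$, as $t\to0^+$, with $x_0+tu(t)\in S$ for all small $t>0$. As in Novo and Jiménez (2004), continuity for $t>0$ is not required.

(c) The normal cone is $N(S,x_0)=\{\xi:\langle\xi,v\rangle\le0\ \ \forall v\in T(S,x_0)\}$.

Clearly $A(S,x_0)\subset T(S,x_0)$. The cone $A(S,x_0)$ is closed, because it is the zero set of the 1-Lipschitz function $v\mapsto\limsup_{t\to0^+}\operatorname{dist}(x_0+tv,S)/t$.

**Definition 2.2.** A real function $\varphi$ is *Dini differentiable*, respectively *Hadamard differentiable*, at $x_0$ if for every $v$ there is a finite limit

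$$D\varphi(x_0,v)=\lim_{t\to0^+}\frac{\varphi(x_0+tv)-\varphi(x_0)}{t},\quad\text{respectively}\quad \lim_{(t,u)\to(0^+,v)}\frac{\varphi(x_0+tu)-\varphi(x_0)}{t}.$$

The second limit, when it exists, equals the first. Fréchet differentiability implies Hadamard differentiability with linear derivative.

A sublinear function $\sigma:\mathbb R^n\to\mathbb R$ is continuous. The set $\partial\sigma=\{\xi:\langle\xi,v\rangle\le\sigma(v)\ \forall v\}$ is nonempty, compact and convex, and $\sigma(v)=\max_{\xi\in\partial\sigma}\langle\xi,v\rangle$ (Rockafellar 1970, Corollary 10.1.1 and Theorem 23.4). If $\sigma=D\varphi(x_0,\cdot)$ is convex, then it is sublinear, and $\partial\sigma$ is the *Dini subdifferential* $\partial_D\varphi(x_0)$.

**Definition 2.3.** Let $\Gamma$ be convex. A function $\varphi:\Gamma\to\mathbb R$ is *Dini-quasiconvex at* $x\in\Gamma$ if

$$y\in\Gamma,\ \ \varphi(y)\le\varphi(x)\quad\Longrightarrow\quad\liminf_{t\to0^+}\frac{\varphi(x+t(y-x))-\varphi(x)}{t}\le0 .$$

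It is *Dini-quasiconvex on* $\Gamma$ if this holds at every $x\in\Gamma$.

This is the usual notion when the Dini derivatives exist. With the lower limit, it also covers every quasiconvex function.

**Proposition 2.4.** Let $\varphi$ be continuous and Dini-quasiconvex on $\Gamma$, and let $x,y\in\Gamma$ with $\varphi(y)\le\varphi(x)=0$. Then $\varphi\le0$ on the segment $[x,y]$.

**Proof.** Put $\psi(s)=\varphi(x+s(y-x))$ and suppose that $c=\psi(b)>0$ for some $b\in(0,1)$. The function $\psi(s)-cs$ vanishes at $0$ and is positive at $b$. Let $a$ be its last zero in $[0,b]$. Then $\psi(s)-\psi(a)>c(s-a)$ for $s\in(a,b]$. Since $\varphi(y)\le0\le\psi(a)$, this contradicts Dini-quasiconvexity at $x+a(y-x)$. ∎

**Proposition 2.5.** Let $\sigma_1,\dots,\sigma_p$ $(p\ge1)$ and $\rho_j$ ($j$ in a finite, possibly empty, set) be real sublinear functions on $\mathbb R^n$. Let $L:\mathbb R^n\to\mathbb R^r$ be linear, and put $W=\{v:Lv=0,\ \rho_j(v)<0\ \forall j\}$. If no $v\in W$ satisfies $\sigma_i(v)<0$ for all $i$, then there are $(\lambda,\mu)\ge0$, $(\lambda,\mu)\ne0$, and $\nu\in\mathbb R^r$ such that

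$$0\in\sum_i\lambda_i\,\partial\sigma_i+\sum_j\mu_j\,\partial\rho_j+L^T\nu. \tag{1}$$

If $W\ne\emptyset$, then $\lambda\neq0$.

**Proof.** Let $E$ be the union of the sets on the right of (1), over all $\nu$ and all $(\lambda,\mu)\ge0$ with coordinate sum $1$. It is the sum of a compact convex set and the subspace $\operatorname{Im}L^T$, so it is closed and convex. Its point $z$ of least norm satisfies

$$\langle z,\xi\rangle\ge|z|^2\quad\forall\xi\in E.$$

As $E$ is invariant under translation by $\operatorname{Im}L^T$, this forces $Lz=0$. As $E$ contains every $\partial\sigma_i$ and every $\partial\rho_j$, it also gives $\sigma_i(-z)\le-|z|^2$ and $\rho_j(-z)\le-|z|^2$. The hypothesis now implies $z=0$, which is (1).

If $\lambda=0$ and $w\in W$, taking the inner product of (1) with $w$ gives $0\le\sum_j\mu_j\rho_j(w)<0$, which is impossible. ∎

## 3. THE CONTINGENT CONE AND ITS APPLICATION TO OPTIMALITY CONDITIONS

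Let $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^r$, where $m$ or $r$ may be zero. Put

$$G=\{x:g(x)\le0\},\qquad H=\{x:h(x)=0\},\qquad S=G\cap H .$$

Fix $x_0\in S$ and let $J_0=\{j:g_j(x_0)=0\}$. Our assumptions are the following.

**(A1)** $h$ is continuous near $x_0$ and Fréchet differentiable at $x_0$, and $L=\nabla h(x_0)$ has maximal rank $r$.

**(A2)** For $j\notin J_0$, $g_j$ is continuous at $x_0$. For $j\in J_0$, $g_j$ is Dini differentiable at $x_0$ with convex derivative.

**(A3)** There is an open ball $\Gamma$ centered at $x_0$ such that each $j\in J_0$ satisfies one of these conditions:

- (a) $g_j$ is Hadamard differentiable at $x_0$;
- (b) $g_j$ is continuous and Dini-quasiconvex on $\Gamma$;
- (c) $r=0$ and $g_j|_\Gamma$ is Dini-quasiconvex at $x_0$.

The constraints in Theorem 3.5 of Novo and Jiménez (2004) fall under (a) or (c), those in their Theorem 3.6 under (a), and those in their Theorem 3.7 under (a) or (b).

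The linearized cones are

$$C_0(S)=\{v:Lv=0,\ Dg_j(x_0,v)<0\ \ \forall j\in J_0\},$$

$$C(S)=\{v:Lv=0,\ Dg_j(x_0,v)\le0\ \ \forall j\in J_0\}.$$

**Lemma 3.1.** Under (A1)–(A3), $C_0(S)\subset A(S,x_0)$.

**Proof.** Let $v\in C_0(S)$.

*Equalities.* If $r=0$, put $u(t)=v$. Otherwise let $R$ be a linear map with $LR=I$. On the closed unit ball $B$ centered at $v$, define

$$F_t(u)=v+R\Big(Lu-\frac{h(x_0+tu)}{t}\Big).$$

By (A1), $F_t$ is continuous for small $t>0$, and $F_t$ tends to the constant $v$ uniformly on $B$ as $t\to0^+$. Thus $F_t(B)\subset B$ for small $t$. Brouwer's theorem states that a continuous map of a closed ball of $\mathbb R^n$ into itself has a fixed point, so we may choose $u(t)=F_t(u(t))$. Uniform convergence gives $u(t)\to v$. Applying $L$ to the fixed point equation and using $Lv=0$ gives $h(x_0+tu(t))=0$.

*Inequalities.* We check that $g_j(x_0+tu(t))\le0$ for small $t$. For $j\notin J_0$ this follows from continuity. In cases (a) and (c), it follows from $g_j(x_0+tu(t))/t\to Dg_j(x_0,v)<0$.

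In case (b), since $Dg_j(x_0,v)<0$, we can fix $\tau>0$ with $x_0+\tau v\in\Gamma$ and $g_j(x_0+\tau v)<0$. By continuity, for small $t<\tau$ the point $y_t=x_0+\tau u(t)$ also lies in $\Gamma$ and has $g_j(y_t)<0$. Since $x_0+tu(t)\in[x_0,y_t]$, Proposition 2.4 applies. ∎

**Theorem 3.2.** Assume (A1)–(A3) and $C_0(S)\ne\emptyset$. Then

(i) $\operatorname{cl}C_0(S)=A(S,x_0)=T(S,x_0)=C(S)$.

(ii) $\displaystyle N(S,x_0)=\sum_{j\in J_0}\operatorname{cone}\partial_Dg_j(x_0)+\operatorname{Im}L^T=N(G,x_0)+N(H,x_0)$.

Here $\operatorname{Im}L^T$ is the span of the gradients $\nabla h_k(x_0)$. Since the subdifferentials are convex, the sum over $J_0$ equals $\operatorname{cone}\operatorname{co}\bigcup_{j\in J_0}\partial_Dg_j(x_0)$.

**Proof.** (i) We show that

$$C(S)\subset\operatorname{cl}C_0(S)\subset A(S,x_0)\subset T(S,x_0)\subset C(S).$$

If $v\in C(S)$ and $w\in C_0(S)$, sublinearity gives $v+\varepsilon w\in C_0(S)$ for all $\varepsilon>0$. This proves the first inclusion. The second follows from Lemma 3.1, since $A(S,x_0)$ is closed, and the third is trivial.

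For the last, let $x_0+t_kv_k\in S$ with $t_k\to0^+$ and $v_k\to v$. Then $Lv=\lim h(x_0+t_kv_k)/t_k=0$. In case (a), $Dg_j(x_0,v)=\lim g_j(x_0+t_kv_k)/t_k\le0$. In cases (b) and (c), Dini-quasiconvexity at $x_0$ gives $Dg_j(x_0,v_k)\le0$ for large $k$, and $Dg_j(x_0,v)\le0$ follows by continuity of $Dg_j(x_0,\cdot)$.

(ii) Let $M$ be the cone in the middle of (ii). Every $\xi\in M$ has $\langle\xi,\cdot\rangle\le0$ on $C(S)=T(S,x_0)$, so $M\subset N(S,x_0)$. Conversely, if $\xi\in N(S,x_0)$, then $\sigma_1=-\langle\xi,\cdot\rangle$ is nonnegative on $C_0(S)$. Proposition 2.5, with $p=1$ and $\rho_j=Dg_j(x_0,\cdot)$, gives $\lambda_1\xi\in M$ with $\lambda_1>0$. Hence $N(S,x_0)=M$.

The hypotheses remain true when all the equalities, or all the inequalities, are deleted. Applying the formula just proved to $G$ and to $H$ gives the second equality. ∎

The next example is not needed for the proofs. It shows that the topological input cannot be weakened: any proof of Theorem 3.2, even with no inequalities, also proves Brouwer's theorem.

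**Example 3.3.** Let $\Phi$ be a continuous map of the closed unit ball of $\mathbb R^r$ into itself, extended to $\mathbb R^r$ by composing with the projection onto the ball. For $(s,y)\in\mathbb R\times\mathbb R^r$, put

$$h(s,y)=y-s^2\Phi(y/s^2)\quad(s\ne0),\qquad h(0,y)=y.$$

Since $|h(s,y)-y|\le s^2$, (A1) holds at the origin with $L(s,y)=y$. Theorem 3.2 gives $(1,0)\in T(H,0)$, so $h$ has a zero with $s\ne0$. Then $y/s^2$ is a fixed point of $\Phi$.

We finish with the Fritz John and Kuhn–Tucker conditions.

**Theorem 3.4.** Assume (A1)–(A3), and let each $f_i$ be Hadamard differentiable at $x_0$ with convex derivative. If $x_0$ is a local weak Pareto minimum of (MP), then there is $(\lambda,\mu,\nu)\in\mathbb R^p\times\mathbb R^{J_0}\times\mathbb R^r$, with $(\lambda,\mu)\ge0$ and $(\lambda,\mu)\ne0$, such that

$$0\in\sum_{i=1}^p\lambda_i\,\partial_Df_i(x_0)+\sum_{j\in J_0}\mu_j\,\partial_Dg_j(x_0)+\sum_{k=1}^r\nu_k\nabla h_k(x_0).$$

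If in addition $C_0(S)\ne\emptyset$, then $\lambda\ne0$.

**Proof.** Suppose that some $v\in C_0(S)$ has $Df_i(x_0,v)<0$ for all $i$. Lemma 3.1 gives feasible points $x_0+tu(t)$ with $u(t)\to v$. By Hadamard differentiability, $f_i(x_0+tu(t))<f_i(x_0)$ for all $i$ and all small $t$, contrary to minimality. So no such $v$ exists, and Proposition 2.5, with $\sigma_i=Df_i(x_0,\cdot)$ and $\rho_j=Dg_j(x_0,\cdot)$, gives both assertions. ∎
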